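# Delivering a Fixed Number of Packets in Wireless Sensor Networks: Two Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sensors with limited batteries that relay indivisible packets to a base station. Maximizing the number of delivered packets is known to be NP-hard, by reductions in which this number grows with the instance. We ask how many packets it takes to make the problem hard, and show that the answer is three. Whether two packets can be delivered is decidable in polynomial time in every network. For three packets the problem is NP-complete, even with one source, equal batteries, symmetric costs and two power settings. It is also NP-complete for sensors at integer points of the plane, with squared distances as costs and three different battery sizes. In contrast, we give a polynomial time algorithm for every fixed number of packets when the sensors lie on a line, and when the network is acyclic.

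## 1 Introduction

A wireless sensor pays for each transmission from a battery that cannot be recharged, and the price depends on the receiver. A network of such sensors can therefore bring only a limited number of packets to its base station. If packets may be split, this number is the optimum of a linear program (see e.g. [3]).

Bodlaender, Tan, van Dijk and van Leeuwen [2] studied the version with indivisible packets, which they call the *Integer Max-Flow WSNC* problem. They proved that it is APX-hard, strongly NP-complete for sensors on a line, and weakly NP-complete on graphs of treewidth three. Each of their reductions encodes the items of a packing problem as packets, and so needs an unbounded number of them. Delivering a single packet, on the other hand, is a reachability problem.

We ask what happens in between. Suppose that a message consists of $k$ packets, for a fixed $k$. Can we decide in polynomial time whether the network can deliver it? We know of no earlier treatment of this question.

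There are reasons to expect a positive answer. There is only one commodity, and every constraint is local. No node can by itself force packets to stay together: if it can afford two packets on either one of two arcs, then it can afford one on each. Moreover, in undirected graphs even the $k$ disjoint paths problem is polynomial for fixed $k$ [9].

We show that the answer is positive for $k=2$ and, unless P=NP, negative for every $k\ge3$. The main tool is a small subnetwork, the *fork*, which has two exits and forces three packets to take the same one. With it we prove NP-completeness for symmetric networks with equal batteries, and for the geometric model of [2] in the plane with unequal batteries.

On a line the situation is different. There the problem can be solved in $n^{O(k)}$ time on $n$ nodes, for arbitrary batteries and any number of sources. Hence the hardness on a line found in [2] does require an unbounded number of packets, unless P=NP. The same algorithm handles acyclic networks.

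In general networks, delivering three packets stays hard when $n^{1-\varepsilon}$ packets are known to be deliverable. Unless P=NP, this excludes the 2-approximation conjectured in [2]. It also conflicts with a constant approximation ratio stated by Nutov [8], as we discuss after Corollary 6.

Section 2 gives the definitions and related work. Section 3 locates the threshold between two and three packets. Section 4 treats lines and acyclic networks.

## 2 Preliminaries

### 2.1 The Model

We use the model of [2]. A *network* is a directed graph $G=(N,A)$ with $n$ nodes and $m$ arcs, a set $S$ of *sources*, and a *sink* $t\notin S$. Node $i$ has battery $E_i$, and sending a packet over arc $ij$ costs it $e_{ij}$. These numbers are non-negative integers.

A network is *symmetric* if each arc has an opposite arc of the same cost. We call such a pair an *edge*. In a *geometric configuration* the nodes are points, the graph is complete, and $e_{ij}$ is the squared distance between $i$ and $j$.

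A *flow* assigns a non-negative integer $f_{ij}$ to each arc. The sink sends nothing, each source sends at least what it receives, and each other node sends exactly what it receives. The *value* of the flow is the amount received by $t$. The flow is *feasible* if $\sum_j f_{ij}e_{ij}\le E_i$ for every node $i$.

### 2.2 The Problem

For each fixed $k$ we have the following problem, which is clearly in NP.

> $k$-PACKET
>
> INSTANCE: A network.
>
> QUESTION: Is there a feasible flow of value at least $k$?

A *routing* of $k$ packets is a feasible flow of value $k$ whose used arcs form an acyclic graph, together with a decomposition into $k$ paths from $S$ to $t$. We refer to these paths as the *packets*.

**Lemma 1** *If there is a feasible flow of value at least $k$, then there is a routing of $k$ packets. In a routing, a node that some packet visits before a node $z$ is not visited by any packet after $z$.*

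**PROOF.** Decompose the flow into paths and cycles, and keep $k$ of the paths. Cancel directed cycles in their sum as long as possible, and decompose again. No arc value increases, so feasibility is preserved. A violation of the second statement would give a directed cycle through $z$. □

### 2.3 Related Problems

Nutov [8] gives a bicriteria algorithm for $k$ edge-disjoint paths that exceeds the batteries by a factor of at most four. Maier, Mecke and Wagner [7] minimize the total energy of $k$ edge-disjoint paths in a range assignment model. They prove NP-hardness and give an exact algorithm for acyclic graphs. A recent preprint [12] solves integer flow problems of fixed value with a fixed number of budget constraints in pseudo-polynomial time. Our problem has one budget for every node.

Single-commodity flow is also hard when the number of distinct paths is restricted [1]. In that problem, the requirement that flow stays together is part of the definition. Here it has to be produced by the batteries.

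## 3 Complexity

We first solve the problem for two packets. We then prove hardness for three packets, on symmetric networks and in the plane.

### 3.1 Two Packets

**Theorem 2** *The 2-PACKET problem can be solved in $O(n(n+m))$ time. A feasible flow of value two, if one exists, is found in the same time.*

**PROOF.** Delete all arcs with $e_{ij}>E_i$. Add a new node with battery 0 and arcs of cost 0 to the sources, and make it the only source.

The algorithm maintains a subnetwork $H$ with a single source $v$. It accepts when $v=t$, which we regard as a positive instance. Otherwise it performs the following step.

1. Call an arc $vx$ *useful* if $t$ is reachable from $x$ in $H-v$. Reject if there is no useful arc. Let $va$ be a cheapest useful arc, and reject if $2e_{va}>E_v$.
2. Obtain $H'$ from $H$ by deleting each arc $vx$ that is not useful or has $e_{va}+e_{vx}>E_v$.
3. Take a $v$–$t$ path in $H'$. Let $w$ be its first node after $v$ that lies on all $v$–$t$ paths of $H'$. Possibly $w=t$.
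4. Let $R$ be the set of nodes reachable from $v$ in $H'-w$. Continue with the network $H-R$ and the source $w$.

**Lemma 3** *If the step rejects, then $(H,v)$ is a negative instance. Otherwise $(H,v)$ and $(H-R,w)$ have the same answer.*

**PROOF.** Suppose that $(H,v)$ has a routing of two packets. They leave $v$ on useful arcs, each of cost at least $e_{va}$ and of total cost at most $E_v$. So the step does not reject, and both packets are paths in $H'$. Both therefore visit $w$.

Neither packet visits a node $x\in R$ after $w$. Otherwise a $v$–$x$ path in $H'-w$, followed by the rest of that packet, would lead from $v$ to $t$ and avoid $w$. The parts of the packets from $w$ onwards thus solve $(H-R,w)$.

For the converse, give capacity one to each node of $H'$ other than $v$ and $w$, and unlimited capacity to the arcs. As $va$ is useful, some $v$–$w$ path starts with $va$. No single node separates $v$ from $w$, since such a node would contradict the choice of $w$. Hence this path can be augmented to a $v$–$w$ flow of value two. A simple augmenting path does not return to $v$, so $va$ remains in use.

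We obtain two $v$–$w$ paths in $R\cup\{w\}$ with no common inner node, one of which starts with $va$. Node $v$ can afford them by the definition of $H'$, and each inner node sends only one packet. They use no energy outside $R$, so they can be added to any solution of $(H-R,w)$. □

Each step removes $v$, so there are at most $n$ steps. A step takes $O(n+m)$ time. In particular, $w$ is found by one augmenting path search for the chosen $v$–$t$ path, with unit node capacities. If the search reaches $t$, then $w=t$. If it does not, it yields the minimum cut closest to $v$, which is $\{w\}$. □

### 3.2 Three Packets in General Graphs

**Theorem 4** *Given a 3-CNF formula $\varphi$ with $q$ clauses and an integer $M\ge3$, one can construct a symmetric network with $O(Mq^2)$ nodes, in time polynomial in $M$ and the size of $\varphi$, with the following properties.*

- *It has one source, all batteries are $M$, and all costs are $1$ or $M$.*
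- *If $\varphi$ is satisfiable, then $M$ packets can be delivered.*
- *If $\varphi$ is unsatisfiable, then at most two packets can be delivered.*

*In particular, taking $M=k$, the $k$-PACKET problem is NP-complete on such networks for every fixed $k\ge3$.*

**PROOF.** Let the clauses be $C_1,\dots,C_q$. We may assume that every variable occurs with both signs. A *conflict* is a pair of occurrences of complementary literals. Number the conflicts $1,\dots,p$, where $p=O(q^2)$.

The formula is satisfiable if and only if we can pick one occurrence from each clause without picking both members of a conflict. This is the formulation behind the hardness of paths with forbidden pairs [6]. In our network, the packets first pass all conflicts, and must disable one occurrence in each. They then pass all clauses.

*Construction.* An edge is *short* if it costs 1 and *long* if it costs $M$. As all batteries are $M$, every feasible flow satisfies:

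$$\text{a node that sends two or more packets uses only short edges.}\tag{1}$$

A *spray* from $u$ to $(v_1,\dots,v_M)$ consists of $M$ new relay nodes. The $r$th relay has a short edge to $u$ and a long edge to $v_r$.

Create nodes $y_1,\dots,y_{p+1}$ and $z_1,\dots,z_{q+1}$, and a short edge $y_{p+1}z_1$. The source is $y_1$ and the sink is $z_{q+1}$.

For conflict $i$, create two *rails* $a_1,\dots,a_M$ and $b_1,\dots,b_M$, one for each of its occurrences, and a node $h$. Add short edges to form the paths
$$y_i,a_1,\dots,a_M,h\qquad\text{and}\qquad y_i,b_1,\dots,b_M,h.$$
Add sprays from $h$ to $(a_1,\dots,a_M)$ and to $(b_1,\dots,b_M)$. The rails, the node $h$ and the relays of these sprays form the *fork* of conflict $i$. See Figure 1.

```
                  y_i
                 /   \
       +===== a_1     b_1 =====+
       |       |       |       |
  g_0 =+===== a_2     b_2 =====+= g_0'
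       |       |       |       |
       +===== a_3     b_3 =====+
                 \   /
                   h
```

*Fig. 1. A fork for $M=3$. Each rail node has a long edge to the first node of its bar. The sprays from $h$ to the rails are not drawn.*

Each rail has its own *bar*. This is a path $g_0,g_1,\dots,g_M$ of new nodes and short edges, together with a spray from $g_M$ to $(y_{i+1},\dots,y_{i+1})$. The node $y_{i+1}$ is not part of the bar. Every node of the rail has a long edge to $g_0$. Thus an occurrence has one bar for each conflict that contains it.

Finally, consider an occurrence in $C_j$, with bars $B_1,\dots,B_d$. Let $u_0=z_j$ and $u_d=z_{j+1}$, and let $u_1,\dots,u_{d-1}$ be new nodes. For $c=1,\dots,d$, add a spray from $u_{c-1}$ to the nodes $(g_1,\dots,g_M)$ of $B_c$, and join these nodes to $u_c$ by long edges. The nodes $u_c$, these sprays and the bars form the *branch* of the occurrence.

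*Satisfiable formulas.* Pick one occurrence from each clause, without conflicts. In conflict $i$, choose an occurrence that was not picked, say the one with rail $b$. Send $M$ packets from $y_i$ along rail $a$ to $h$, and from there one to each $b_r$. Each $b_r$ sends its packet to the bar of rail $b$, and the $M$ packets follow this bar to $y_{i+1}$.

From $y_{p+1}$ the packets move to $z_1$, and then follow the branches of the picked occurrences. The bars of these branches are still unused, and each of their nodes $g_1,\dots,g_M$ now forwards one packet. Every node sends either at most $M$ packets over short edges or one packet over a long edge. So the flow is feasible.

*Routings of three packets.* Now fix a routing of three packets.

**Lemma 5** *Suppose that all three packets visit $y_i$, where $i\le p$. Then at least two of them run through the whole of one rail of conflict $i$. All three continue through the nodes $g_0,\dots,g_M$ of the bar of the other rail, and reach $y_{i+1}$.*

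**PROOF.** By (1), the packets leave $y_i$ to $a_1$ or $b_1$. Say that at least two go to $a_1$. By (1), node $a_1$ uses only short edges, and by acyclicity it sends nothing to $y_i$. So it sends everything to $a_2$. By induction, each $a_r$ sends at least two packets, and sends all of them to its successor on the path to $h$.

In particular, no packet leaves the fork over a long edge at rail $a$, and none returns to $y_i$. The only remaining way out is from rail $b$ to the node $g_0$ of its bar. Hence all three packets visit this node. By (1) and acyclicity, they follow $g_1,\dots,g_M$ and then take the spray to $y_{i+1}$. □

By induction, Lemma 5 applies to every conflict. By (1), all packets then move from $y_{p+1}$ to $z_1$. Call the bars that the packets followed *closed*, and the other bars *open*.

Let $Y$ consist of all nodes $y_i$, all forks and all closed bars. If an edge has exactly one end in $Y$, then this end is one of the following:

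- a node $y_i$;
- a node on the rail of an open bar;
- a node $g_r$ of a closed bar.

By Lemma 5, each of these nodes is visited before $z_1$. By Lemma 1, no packet enters $Y$ after $z_1$.

When $Y$ is deleted, different branches meet only in the nodes $z_j$, and a branch with a closed bar no longer connects its ends. As the packets get from $z_1$ to $z_{q+1}$, each clause has an occurrence whose bars are all open. No two of these occurrences form a conflict, since every conflict has a closed bar. Hence $\varphi$ is satisfiable. This proves Theorem 4. □

**Corollary 6** *For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $n$-node networks that can deliver at least $n^{1-\varepsilon}$ packets from those that can deliver at most two.*

**PROOF.** Take $M=q^c$ for a constant $c$. Then $n=O(M^{1+2/c})$, so $M\ge n^{1-\varepsilon}$ when $c$ and $q$ are large enough. □

Nutov [8] states a polynomial time algorithm that delivers $\lfloor F/16\rfloor$ packets, where $F$ is the optimum. By Theorem 4 with $M=48$, this guarantee cannot hold for all networks unless P=NP.

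Our theorem does not contradict the bicriteria result of [8], because extra energy can change the optimum by an unbounded factor. For an example, take a path of $M$ nodes with battery $M$ and short edges. Let its first node be the source, and give each node a long edge to the sink. By (1), only one packet can be delivered. With doubled batteries, $M$ packets can be delivered.

### 3.3 Three Packets in the Geometric Model

In the plane we cannot choose the arcs freely, and a sensor that transmits across a chain of other sensors can also transmit to that chain. We therefore use a second reduction, in which these unwanted transmissions do no harm.

**Theorem 7** *The 3-PACKET problem is NP-complete on geometric configurations in the plane, even with one source, polynomially bounded integer coordinates, and batteries in $\{3,4,48\}$. For every fixed $k>3$, the same holds for $k$-PACKET if we allow one further source, with battery $k-3$.*

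**PROOF.** Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_p$ and clauses $C_1,\dots,C_q$. We first build a directed graph $H$, and then a geometric configuration that simulates it.

*The graph $H$.* The nodes of $H$ are *hubs* and *switches*. A switch has two outgoing arcs, one of which is its *side arc*. An integer flow in $H$ is *valid* if no switch that sends two or more packets uses its side arc. Hubs impose no constraint.

The hubs are $y_1,\dots,y_p$, $h_1,\dots,h_p$, $z_1,\dots,z_{q+1}$, the sink $t$, and a hub $c_{\ell,j}$ for each literal $\ell$ and each $1\le j\le q+1$. The source is $y_1$, and we write $y_{p+1}$ for $z_1$. For each $i$ and each $\ell\in\{x_i,\bar x_i\}$ we add the following.

- The *rail* of $\ell$ is a directed path from $y_i$ through three new switches to $h_i$. Each of these switches has an arc from $h_i$, and a side arc to $c_{\ell,q+1}$.
- The *column* of $\ell$ is the directed path $c_{\ell,q+1},c_{\ell,q},\dots,c_{\ell,1},y_{i+1}$. For each $C_j$ that contains $\ell$, we insert three new switches into this path between $c_{\ell,j+1}$ and $c_{\ell,j}$. Each has an arc from $z_j$, and a side arc to $z_{j+1}$. We call them *switches of $C_j$*.

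We add the arc $z_{q+1}t$. Finally, we add *stray arcs* from each $z_j$ to all hubs $c_{\ell,j}$ and to $y_2,\dots,y_p$.

**Lemma 8** *The graph $H$ has a valid flow of value three if and only if $\varphi$ is satisfiable. In that case, there is one that consists of three simple paths without stray arcs.*

**PROOF.** Take a satisfying assignment. For each $i$, let $\ell$ be the false literal of $x_i$. Send three packets along the rail of $\bar\ell$ to $h_i$, and one to each switch on the rail of $\ell$. They take the side arcs of these switches and follow column $\ell$ to $y_{i+1}$. For each $j$, send them from $z_j$ to $z_{j+1}$ through the three switches of $C_j$ on the column of a true literal, one packet per switch. This flow is valid.

Conversely, take a valid flow of value three. Decreasing a flow preserves validity, so we may assume that it is acyclic and consists of three paths.

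Suppose that all three packets visit $y_i$, where $i\le p$. One rail receives at least two of them, so by induction along this rail none of its side arcs is used. All three packets therefore reach $c_{\ell,q+1}$, where $\ell$ is the literal of the other rail. They must then follow column $\ell$ to $y_{i+1}$, and no side arc of this column is used. Set $\ell$ to false. By induction on $i$ we obtain a truth assignment, and all packets visit $y_1,\dots,y_p,z_1$ in this order.

Give *level* $j$ to $z_j$, to the hubs $c_{\ell,j}$, and to the switches of $C_j$. After $z_1$, a packet cannot return to any $y_i$. So it stays among the nodes that have a level until it takes the arc $z_{q+1}t$. The only arcs that increase the level are side arcs, and those at the switches of $C_j$ lead from level $j$ to level $j+1$. Hence, for every $j$, the packet uses the side arc of a switch of $C_j$. This switch lies on the column of a true literal of $C_j$. □

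*A drawing of $H$.* We draw each node as a tree of maximum degree three, and each non-stray arc as a curve between leaves of two such trees.

Draw the columns as vertical lines, directed downwards, in the order $x_1,\bar x_1,\dots,x_p,\bar x_p$. Draw $z_1,\dots,z_{q+1}$ as horizontal *rows*, from bottom to top. Row $j$ crosses column $\ell$ inside the tree of $c_{\ell,j}$.

The arcs from $z_j$ to the switches of $C_j$ rise from row $j$, close to the left of their column. The side arcs leave to the right, and rise to row $j+1$ close to the column. See Figure 2.

```
  row j+1  -----------+-------+------
                      |       ^
               +----->|       |
               |      o=======+
               |      |
               |      v
  row j    ----+------+--------------
                   column
```

*Fig. 2. One of the three switches of $C_j$ on a column, with its centre marked o.*

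Above the top row, the two rails of $x_i$ form a closed curve with $y_i$ at the top and $h_i$ at the bottom. The arcs from $h_i$ are drawn inside this curve. The side arcs are drawn outside it, and descend on the left and on the right to the two columns.

For $2\le i\le p$, the tree of $y_i$ starts below the columns of $x_{i-1}$. It rises between these and the columns of $x_i$, and ends at the top of the rails of $x_i$. The columns of $x_p$ are led from below into the right end of row 1. The sink lies at the right end of the top row.

In each switch, the side arc leaves at a single point, the *centre*. The two incoming arcs merge before the centre, and the other outgoing arc leaves after it. The only crossings in the drawing are those of row $j$ with the trees of $c_{\ell,j}$ and of $y_2,\dots,y_p$. They correspond exactly to the stray arcs.

Regard crossings, branching points and ends of curves as vertices. At each centre, attach a temporary pendant edge opposite the side arc. This gives a connected plane graph of polynomial size and maximum degree four. Every such graph has an orthogonal drawing on an integer grid of polynomial size, with the same embedding, and one can be computed in polynomial time [11]. (The use of such drawings follows [4].)

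At a vertex of degree four, opposite edges leave in opposite directions. So rails and columns run straight through the centres, and both trees run straight through each crossing. Remove the temporary edges, and scale the drawing by 100.

*The configuration.* Place a sensor with battery 3 at every integer point of the drawing. Then make the following changes.

(a) On each non-stray arc that is not a side arc, choose the midpoint of a unit segment of the unscaled drawing. Remove the sensor there and its two neighbours, leaving a gap of length 4. Give battery 48 to the last sensor before the gap.

(b) At each crossing, remove the two sensors of the row that are adjacent to the crossing point. Give battery 48 to the two sensors of the row at distance 2 from it. The sensor at the crossing point belongs to the other tree.

(c) Give each centre battery 4, and remove the adjacent sensor in the direction of its side arc.

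Let $V(u)$ be the set of sensors that represent node $u$ of $H$. Here the sensors before a gap of type (a) or (c) belong to the tail of the arc, and those after it belong to the head. Choose a sensor of $V(y_1)$ as the source. Choose as the sink a sensor of $V(t)$ at a free end of the drawing.

**Lemma 9** *The configuration can deliver three packets if and only if $H$ has a valid flow of value three.*

**PROOF.** Suppose that $H$ has such a flow, and take the three simple paths of Lemma 8. Follow each along the drawing, moving between consecutive sensors and jumping over the gaps. Each packet visits a sensor at most once. A sensor with battery 3 sends over distance 1, and a sensor with battery 48 sends over distance at most 4. A centre sends either at most three packets over distance 1 or a single packet over distance 2. So the flow is feasible.

For the converse, we list the affordable transmissions between different sets $V(u)$. Sensors in different sets are at distance at least 2, and the places changed in (a)–(c) are more than 40 apart.

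- A sensor with battery 3 has range less than 2, and reaches only its own set.
- A sensor with battery 48 has range less than 7. The only other set it reaches is that of the head of its arc in case (a), and that of the crossed hub in case (b).
- A centre reaches just one sensor outside its set, namely the first one after its gap. This transmission takes its whole battery.

So every affordable transmission from $V(u)$ to another set $V(v)$ corresponds to an arc $uv$ of $H$, possibly a stray arc. Contracting the sets thus turns a routing of three packets into a flow of value three in $H$.

To see that this flow is valid, let $w$ be a switch, and let $U$ be the part of $V(w)$ before its centre. Every transmission into $V(w)$ arrives in $U$. All sensors of $U$ have battery 3, and the drawing is straight at the centre. So the centre is the only sensor outside $U$ that they reach. If at least two units of flow enter $V(w)$, then the centre therefore sends at least two packets. Each costs at least 1, so the centre cannot afford the side arc. □

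Lemmas 8 and 9 prove the theorem for $k=3$. For $k>3$, add to $V(t)$ a source with battery $k-3$, at a free integer point adjacent to the sink. It can deliver $k-3$ packets and cannot send more. It can be reached only from $V(t)$.

In a routing of $k$ packets, at least three therefore start at the original source. We stop three of these when they first enter $V(t)$, and apply the same contraction argument. □

## 4 Networks on a Line and Acyclic Networks

We now show that every fixed number of packets can be handled in one dimension. The proof uses only that nearer receivers are not more expensive.

**Definition 10** *A network is* linear *if it is given with a numbering $1,\dots,n$ of its nodes that has the following property. If $uv$ is an arc and $x$ lies strictly between $u$ and $v$, then $ux$ is an arc and $e_{ux}\le e_{uv}$.*

A geometric configuration on a line is linear when its nodes are numbered from left to right. This remains true if the squared distance is replaced by any non-decreasing function of the distance.

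**Theorem 11** *On linear networks and on acyclic networks, $k$-PACKET can be solved with $n^{O(k)}$ arithmetic operations, for arbitrary batteries and any number of sources.*

We move $k$ tokens through the network, as in the pebbling algorithm of Fortune, Hopcroft and Wyllie [5] for acyclic graphs. The difficulty is to ensure that no battery is used twice, without remembering all used nodes.

A linear network has no topological order that does this for us. Packets may have to move away from the sink to reach a stronger battery, and different packets may pass the same place in opposite directions. We show that some solution can nevertheless be ordered so that it is enough to remember $k$ intervals.

### 4.1 Ordering a Flow

The next lemma holds in every network. Its exchange argument resembles the trading cycles of Shapley and Scarf [10]. For each node $u$, fix a strict order $<_u$ of its out-neighbours in which the costs $e_{uv}$ are non-decreasing.

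**Lemma 12** *If $k$ packets can be delivered, then there are a routing $f$ of $k$ packets and a linear order $\prec$ on $N$ such that, whenever $f_{uv}>0$,*

1. *$u\prec v$, and*
2. *$x\prec v$ for every out-neighbour $x$ of $u$ with $x<_u v$.*

**PROOF.** Let $r_u(v)\ge1$ be the position of $v$ in $<_u$. Among the feasible flows of value $k$, choose $f$ to minimize
$$\Phi(f)=\sum_{uv\in A}r_u(v)\,f_{uv}.$$
Define a directed multigraph $D$ on $N$. For each $uv$ with $f_{uv}>0$, it has a *flow arc* from $u$ to $v$. For each such $uv$ and each $x<_u v$, it also has an *exchange arc* from $x$ to $v$, with *witness* $u$. It suffices to show that $D$ is acyclic, since we can then take any topological order of $D$.

Suppose that $Z$ is a simple directed cycle in $D$. We change $f$ as follows.

- For each flow arc $xv$ of $Z$, decrease $f_{xv}$ by one.
- For each exchange arc $xv$ of $Z$, with witness $u$, decrease $f_{uv}$ by one and increase $f_{ux}$ by one.

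The arcs of $Z$ have distinct heads. So no value is decreased twice, and the result is non-negative.

Consider inflow minus outflow. The change made for an arc $xv$ of either kind raises this quantity by one at $x$, lowers it by one at $v$, and preserves it elsewhere. These changes cancel around $Z$. The sink still sends nothing, so we again have a flow of value $k$.

Each change removes a transmission, or redirects it to an earlier node in the order of its sender. Hence no node spends more energy, and $\Phi$ decreases. This contradicts the choice of $f$. □

### 4.2 The Algorithm

Let $\mathcal K$ be a family of subsets of $N$ with $\emptyset\in\mathcal K$. A *state* is a pair $(K,X)$, where $K\in\mathcal K$ and $X$ is a multiset of $k$ nodes outside $K$. The multiset $X$ gives the positions of the packets, and $K$ is the set of nodes that may no longer be used. A state is *initial* if $K=\emptyset$ and $X$ consists of sources. It is *final* if $X$ consists of $k$ copies of $t$.

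A *move* from $(K,X)$ *fires* a node $v\ne t$ of $X$. If $v$ has multiplicity $d$, its copies are replaced by out-neighbours $w_1,\dots,w_d$, not necessarily distinct, with $\sum_j e_{vw_j}\le E_v$. Let $X'$ be the resulting multiset. The move may lead to any state $(K',X')$ with $K'\supseteq K\cup\{v\}$.

For an acyclic network, let $\mathcal K$ be the family of prefixes of a fixed topological order. For a linear network, let $\mathcal K$ be the family of unions of at most $k$ intervals of $\{1,\dots,n\}$.

**Lemma 13** *In both cases, $k$ packets can be delivered if and only if a final state is reachable from an initial state.*

**PROOF.** In a sequence of moves, a fired node stays in $K$ and so is never fired again. The transmissions on the way from an initial state to a final state therefore form a feasible flow of value $k$.

Conversely, suppose that $k$ packets can be delivered. In the acyclic case, take any routing $f$, and let $\prec$ be the fixed topological order. In the linear case, define $<_u$ by ordering the out-neighbours $v$ by cost, then by $|u-v|$, and then arbitrarily. Every $x$ strictly between $u$ and $v$ then satisfies $x<_u v$. Take $f$ and $\prec$ from Lemma 12.

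Let $v_1\prec\dots\prec v_r$ be the nodes that send a packet. All of them precede $t$, as they lie on packets. Let $X_0$ be the multiset of the starting nodes of the packets. Fire $v_1,\dots,v_r$ in this order, as prescribed by $f$, and let $X_i$ be the positions after firing $v_i$. This is possible because all nodes that send to $v_i$ are fired before it.

Every member of $X_i$ comes after $v_i$ in $\prec$. It therefore suffices to find sets $K_1\subseteq\dots\subseteq K_r$ in $\mathcal K$ with
$$v_i\in K_i\subseteq\{x: x\preceq v_i\}.\tag{2}$$
In the acyclic case, take the prefix that ends in $v_i$.

In the linear case, write $[u,v]$ for the interval of nodes with ends $u$ and $v$, in either order. Define
$$K_i=\{v_1,\dots,v_i\}\ \cup\bigcup_{j\le i}\ \bigcup_{u:\,f_{uv_j}>0}[u,v_j].$$
These sets increase with $i$. By Lemma 12, every node $x$ of an interval $[u,v_j]$ in this union satisfies $x\preceq v_j$. So (2) holds.

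It remains to count the maximal intervals of $K_i$. Each of them contains some $v_j$ with $j\le i$. Take a packet that visits $v_j$, and consider its hops up to $v_j$. The intervals spanned by these hops belong to $K_i$, and consecutive ones share a node. So the starting node of the packet lies in the same maximal interval as $v_j$. There are at most $k$ starting nodes, and hence $K_i\in\mathcal K$. □

We can now finish the proof of Theorem 11. In both cases $|\mathcal K|\le(n+1)^{2k}$. So there are at most $(n+1)^{3k}$ states, each with $n^{O(k)}$ moves. A search of the state graph decides the problem by Lemma 13, and a path to a final state gives the flow.

## 5 Conclusion

We determined how many packets it takes to make the Integer Max-Flow WSNC problem hard. Two packets can be handled in polynomial time in every network. Three packets give an NP-complete problem, both in symmetric networks with equal batteries and in the plane with unequal batteries. On a line and in acyclic networks, every fixed number of packets can be handled in polynomial time.

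We leave two questions open. Can the time bound of Theorem 11 be improved to $g(k)\,n^{O(1)}$ for some function $g$? And is some fixed number of packets hard in the plane when all batteries are equal?
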